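\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When Is the Error Bound of Stability Selection Sharp?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability selection keeps the variables that are chosen on at least a fraction $\pi>1/2$ of all half-samples. Meinshausen and B\"uhlmann bounded the expected number of false selections by $q^2/\{(2\pi-1)p\}$, where the base procedure chooses $q$ of the $p$ variables on average. We find all thresholds at which this bound is sharp. The setting is that of i.i.d.\ observations, base procedures that treat them symmetrically, exact selection probabilities and even sample sizes tending to infinity. The bound is sharp if and only if $2\pi-1$ is a finite product of central binomial probabilities $\binom{2k}{k}4^{-k}$. The sharp thresholds thus form a sequence $1,\,3/4,\,11/16,\,21/32,\ldots$ decreasing to $1/2$. At every other threshold the constant can be lowered for all large samples, with no further assumption. The gain is not explicit and is at most one ninth.
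\end{abstract}

\section{Introduction}

A selection algorithm applied to high-dimensional data rarely comes with a guarantee on its false discoveries. Stability selection \citep{mb} supplies one. The algorithm is run on subsamples of half the size, and a variable is kept if its selection probability reaches a threshold $\pi\in(1/2,1]$. If the algorithm picks on average $q$ of the $p$ variables, and picks no noise variable with probability above $q/p$, then the number $V$ of noise variables kept satisfies
\begin{equation}\label{mb}
E(V)\;\le\;\frac{1}{2\pi-1}\,\frac{q^2}{p}.
\end{equation}
Users choose $q$ and $\pi$ from this inequality, so any slack in it costs power.

\citet{ss} observed that equality in the argument behind (\ref{mb}) needs an extreme situation. The probability that a variable is chosen on both halves of a random split must, as a function of the data, take only the values $0$ and $2\pi-1$. They obtained better bounds by assuming that its distribution is unimodal or $r$-concave. This leaves open whether an actual procedure can produce the extreme situation on i.i.d.\ data.

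We show that the answer depends on the arithmetic of the threshold. For symmetric procedures and even $n\to\infty$, equality can be approached exactly when $2\pi-1$ is a product of numbers $\binom{2k}{k}4^{-k}$. The range $[0.6,0.9]$, from which thresholds are usually taken, contains eight such values, and neither endpoint is among them. At all other thresholds the extreme situation cannot arise, and (\ref{mb}) holds with a smaller constant once $n$ is large.

\subsection{Preliminaries and examples}

Let $n=2m$ and let $Z_1,\ldots,Z_n$ be i.i.d.\ with law $\mu$. The base procedure $\hat S$ may be randomised. We assume that it is \emph{symmetric}: it sees the observations in a subsample, but not their indices or order. The probability that it selects a given variable is then a symmetric measurable function $h$ of $m$ observations with values in $[0,1]$. We call such a function a \emph{kernel}. Write
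\[
\theta=E\,h(Z_1,\ldots,Z_m),\qquad \hPi=\binom nm^{-1}\sum_{|I|=m}h(Z_I).
\]
The variable is kept if $\hPi\ge\pi$.

\begin{definition}[Optimal constant]
Let $C_n(\pi)$ be the supremum of $P(\hPi\ge\pi)/\theta^2$ over all laws $\mu$ and all kernels with $\theta>0$.
\end{definition}

The exchangeability and random guessing assumptions of \citet{mb} are used to obtain
\begin{equation}\label{assum}
P\{k\in\hat S(Z_1,\ldots,Z_m)\}\le q/p\quad\text{for every noise variable }k.
\end{equation}
Under (\ref{assum}) we have $E(V)\le C_n(\pi)q^2/p$. If selection probabilities are maximised over a regularisation path, the same holds with $\hat S$ taken as the union along the path.

No smaller constant will do. Given $\mu$ and $h$, take $p$ independent covariates with law $\mu$, let the response depend on the first only, and select each covariate independently with the probability that $h$ assigns to its column. Both assumptions of \citet{mb} hold, $q=p\theta$, and $E(V)=(p-1)P(\hPi\ge\pi)$. Now let $p\to\infty$.

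To recall why $C_n(\pi)\le1/(2\pi-1)$, let $Q$ and $\bar Q$ be the averages over $I$ of $h(Z_I)h(Z_{I^c})$ and of $\{1-h(Z_I)\}\{1-h(Z_{I^c})\}$. Then
\begin{equation}\label{Q}
Q=2\hPi-1+\bar Q,\qquad E(Q)=\theta^2,
\end{equation}
and Markov's inequality for $Q$ gives the bound.

As a first example, the constant kernel $h=\pi$ shows that $C_n(\pi)\ge1/\pi^2$. As a second, let each observation carry a mark with a very small probability $t$, and select the variable if the subsample contains a mark. Then $\theta\approx mt$. Two marks in the full sample give $\hPi\ge3/4$, and this has probability about $\binom n2t^2$. Hence $C_n(3/4)\ge2(n-1)/n$, which matches (\ref{mb}) in the limit.

\subsection{Outline}

Section~\ref{sec.main} states the characterisation, constructs the extremal procedures and relates the result to other work. Section~\ref{sec.disc} is a short discussion. The proof that no other threshold is sharp is the main work and is given in the Appendix.

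\section{Sharp thresholds}\label{sec.main}

\subsection{The characterisation}

\begin{definition}[Binomial products]
Let $b_k=\binom{2k}{k}4^{-k}$ for $k\ge0$, and let $\B$ be the set of all finite products $b_{k_1}\cdots b_{k_r}$, with repetitions allowed.
\end{definition}

Since $b_k\le1/2$ for $k\ge1$ and $b_k\to0$, only finitely many elements of $\B$ exceed any given positive number. The following are all those with $\pi\ge0.6$, rounded to four decimals.
\[
\begin{array}{c|ccccccccc}
2\pi-1&b_0&b_1&b_2&b_3&b_4&b_1^2&b_5&b_6&b_7\\\hline
\pi&1&0.75&0.6875&0.6563&0.6367&0.625&0.6230&0.6128&0.6047
\end{array}
\]

\begin{theorem}[Sharp thresholds]\label{main}
Let $n$ run through the even integers.
\begin{enumerate}
\item[(a)] If $2\pi-1\in\B$, then $C_n(\pi)\to1/(2\pi-1)$ as $n\to\infty$.
\item[(b)] Let $\mathcal K\subset(1/2,1]$ be compact, with $2\pi-1\notin\B$ for all $\pi\in\mathcal K$. Then there are $c>0$ and $n_0$ such that $C_n(\pi)\le(1-c)/(2\pi-1)$ for all $\pi\in\mathcal K$ and $n\ge n_0$.
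\end{enumerate}
\end{theorem}

\begin{corollary}[Error control]
Let $\pi\in(1/2,1]$ with $2\pi-1\notin\B$. There are $c>0$ and $n_0$, depending only on $\pi$, such that
\[
E(V)\le\frac{1-c}{2\pi-1}\,\frac{q^2}{p}
\]
for every even $n\ge n_0$, every law of the i.i.d.\ observations and every symmetric base procedure satisfying (\ref{assum}). If $2\pi-1\in\B$, no such $c$ and $n_0$ exist.
\end{corollary}

In particular, (\ref{mb}) can be improved at every $\pi$ strictly between $3/4$ and $1$, and at every $\pi$ that is not a dyadic rational.

\begin{remark}
Symmetry is needed in part (b). Suppose the procedure may ask whether observation number 1 is in the subsample, and let observations carry a mark with probability $\beta=2\pi-1$. If observation 1 is absent, select with probability $\beta$. If it is present, select when it is marked. Then $\theta=\beta$ and $P(\hPi\ge\pi)=\beta=\theta^2/\beta$, for every $\pi$.
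\end{remark}

\begin{remark}\label{ninth}
The gain in part (b) cannot be large. Put $\pi_k=(1+b_k)/2$ and let $\pi_{k+1}<\pi\le\pi_k$. Multiplying a kernel by $\pi/\pi_k$ shows that $C_n(\pi)\ge(\pi_k/\pi)^2C_n(\pi_k)$. As $(2\pi-1)/\pi^2$ is increasing, part (a) gives
\[
\liminf_n\,(2\pi-1)C_n(\pi)\ge\frac{2k+1}{2k+2}\Big(\frac{\pi_k}{\pi_{k+1}}\Big)^2\ge\frac89 .
\]
The last step is immediate for $k\ge4$. For $k=0,1,2,3$ it follows from $\pi_k/\pi_{k+1}=4/3$, $12/11$, $22/21$, $168/163$.
\end{remark}

\subsection{Example: screening by rare marks}

The following procedures prove part (a). Let $2\pi-1=b_{k_1}\cdots b_{k_r}$ and $k=\sum k_i\le m$. Each observation carries at most one mark, of type $i$ with probability $t_i$. Let $N_i$ count the marks of type $i$ in the subsample. Select the variable if $(N_1,\ldots,N_r)\ge(k_1,\ldots,k_r)$ in lexicographic order. This is a marginal screening rule: it compares the sum of a covariate, equal to $(m+1)^{r-i}$ on marks of type $i$, with a cutoff.

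Fix $n$ and let all $t_i\to0$, with $t_j=o(\prod_{i>j}t_i^{k_i})$ for each $j$. Strict lexicographic inequality is then much rarer than equality, so
\[
\theta\sim\frac{m!}{(m-k)!\prod k_i!}\prod t_i^{k_i}.
\]
Suppose the full sample has exactly $2k_i$ marks of each type $i$. At least one half of every split selects the variable. Both do so if all types are divided evenly, which happens for a fraction $(2\pi-1)b_{m-k}/b_m\ge2\pi-1$ of the splits. Hence $\hPi\ge\pi$ by (\ref{Q}), and
\[
P(\hPi\ge\pi)\ge\{1+o(1)\}\frac{n!}{(n-2k)!\prod(2k_i)!}\prod t_i^{2k_i}.
\]
Dividing by $\theta^2$ gives $C_n(\pi)\ge b_m/\{(2\pi-1)b_{m-k}\}$. Part (a) follows because $b_m/b_{m-k}\to1$.

\subsection{Why there are no other sharp thresholds}

Near equality in (\ref{mb}) has two consequences. First, $Q$ is essentially two-valued. Second, the kernel has an exchange property: if two selected half-samples trade observations, at least one of them remains selected.

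We use these facts to show that, with probability bounded away from zero, a selected half-sample consists of a bounded number of exceptional observations and an i.i.d.\ bulk conditioned on an event of non-vanishing probability. The exchange property lets us find bulks that hardly affect the selection. The exceptional observations fall into clusters, which must stay intact if both halves are to be selected. A Ramsey argument then gives a sample on which both halves are selected just when the clusters of each type are divided evenly. For this sample $Q$ is close to an element of $\B$, and it must also be close to $2\pi-1$.

\paragraph{Relation to other work.}
\citet{ss} proved (\ref{mb}) for any number of complementary pairs of subsamples, and their sharper bounds need shape constraints. The bounds of \citet{bdb} for smaller subsamples reduce to that of Shah and Samworth for half-samples. \citet{mm} obtain stronger bounds for a modified method, under a condition on joint selection in several subsamples. To our knowledge, (\ref{mb}) has remained the best published bound for half-samples under (\ref{assum}) alone.

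Several of our tools come from elsewhere. At $\pi=1$, (\ref{mb}) is a Loomis--Whitney type inequality, and \citet{efky} study near equality in such inequalities by information theory, with constants that depend on the dimension. Comparing laws through Hellinger distances between predictive distributions is classical \citep{js}. The average over coordinate swaps in Lemma~\ref{bulk} is the product test analysed by \citet{hm}. The likelihood ratio bounds in Lemmas~\ref{bulk} and~\ref{except} are pointwise versions of the usual proofs of the entropy inequalities of Shearer and Han. The exchange property is an approximate form of 2-asummability in threshold logic \citep{elgot}.

\section{Discussion}\label{sec.disc}

For symmetric procedures on large i.i.d.\ samples of even size, the bound (\ref{mb}) is sharp on a discrete set of thresholds and nowhere else. At a sharp threshold such as $3/4$, any better bound needs an assumption that excludes marginal screening of sparse covariates. At the other thresholds a smaller constant is valid without one.

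Part (b) is proved by compactness, so it gives no numerical value for $c$ or $n_0$. By Remark~\ref{ninth}, a large gain in power would in any case have to come from assumptions. The result concerns selection probabilities over all half-samples, as in \citet{mb}. We make no claim about a fixed number of random subsamples.

\section{Appendix}

Suppose that Theorem~\ref{main}(b) fails. Then there is a sequence of even sample sizes $n\to\infty$, thresholds $\pi_n$, laws and kernels such that
\begin{equation}\label{seq}
2\pi_n-1\to\beta,\qquad \theta^2/P(\hPi\ge\pi_n)\to\beta,
\end{equation}
with $\beta\in(0,1]\setminus\B$. We show that (\ref{seq}) forces $\beta\in\B$.

All objects depend on the position in the sequence, and we pass to subsequences freely. The letters $c$ and $C$ denote positive constants that do not depend on that position. We may assume that each $\mu$ has finite support. Indeed, if $\mu$ is replaced by the empirical law of a growing sample from it, then $\theta$ and $P(\hPi\ge\pi_n)$ converge in probability to their original values.

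We use the orthogonal decomposition of \citet{hoeffding} and three other classical results.
\begin{itemize}
\item \emph{Kolmogorov--Rogozin inequality} \citep{rogozin}. For real $a_i$, independent fair Bernoulli variables $\xi_i$ and $M>0$, we have $P(|\sum a_i\xi_i|\le M)\le C_M\{\sum\min(1,a_i^2)\}^{-1/2}$.
\item \emph{Marcinkiewicz--Zygmund inequality} \citep{mz}. For centred i.i.d.\ variables $\xi_1,\ldots,\xi_a$, we have $E|\sum\xi_i|\ge cE(\sum\xi_i^2)^{1/2}\ge c\sqrt a\,E|\xi_1|$, with $c$ absolute.
\item \emph{Product Ramsey theorem} \citep{grs}. Given $r$ and $s$, there is $N$ with the following property. If the subsets of a union of $r$ disjoint $N$-sets are two-coloured, one can keep $s$ elements of each $N$-set so that the colour of a set of kept elements depends only on how many it takes from each.
\end{itemize}

\subsection{Consequences of near equality}

\begin{lemma}[Exchange property]\label{exch}
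We may assume that $h$ is the indicator of a symmetric set $H$, and that there is a symmetric set $A$ of samples with
\begin{equation}\label{two}
E|Q-\beta1_A|+E(\bar Q1_A)=o(\theta^2).
\end{equation}
Let $(x,y)\mapsto(x',y')$ be an injective map, defined on a set of pairs of half-samples, that only rearranges the $n$ observations. Then, uniformly over such maps,
\begin{equation}\label{ex}
\mu^n\{x\in H,\ y\in H,\ x'\notin H,\ y'\notin H\}=o(\theta^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\{\hPi\ge\pi_n\}$. By (\ref{Q}), $Q-(2\pi_n-1)1_A\ge\bar Q1_A\ge0$. The left side has mean $o(\theta^2)$ by (\ref{seq}), which gives (\ref{two}). Considering two disjoint halves,
\[
[E\{h(1-h)\}]^2\le E(Q1_{A^c})+E(\bar Q1_A)=o(\theta^2).
\]
So $H=\{h\ge1/2\}$ has $E|h-1_H|=o(\theta)$. Replace $h$ by $1_H$ and keep $A$. This changes $Q$ by $o(\theta^2)$ in $L^1$ and increases $\bar Q$ at most fourfold, so (\ref{two}) persists.

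The part of the set in (\ref{ex}) outside $A$ has measure at most $E(Q1_{A^c})$. The part inside $A$ has the same measure as its image, which is at most $E(\bar Q1_A)$.
\end{proof}

Note that (\ref{two}) implies $\mu^n(A)\sim\theta^2/\beta$.

\subsection{The bulk and the exceptional observations}

Let $\rho_0=\mu^m(\cdot\mid H)$. Write $d^2(\sigma,\sigma')=\sum_z\{\sqrt{\sigma(z)}-\sqrt{\sigma'(z)}\}^2$. This is convex in each argument and is at most the Kullback--Leibler divergence.

\begin{lemma}[Predictive distributions]\label{pred}
There is a symmetric $H'\subseteq H$ with $\mu^m(H')\sim\theta$ and the following properties. Let $X$ have law $\rho=\mu^m(\cdot\mid H')$. Let $\sigma$ be the law of $X_1$, and $\sigma_i$ the conditional law of $X_i$ given $X_{<i}$.
\begin{enumerate}
\item[(i)] $\sum_{i\le m}E\,d^2(\sigma_i,\sigma)\le C$.
\item[(ii)] $P\{\max_{i\le0.9m}d^2(\sigma_i,\sigma)>R/m\}\le C/R$ for all $R>0$.
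\item[(iii)] If $a+j\le0.9m$, the law of $X_{\le a+j}$ is within $C(j/m)^{1/3}$ in total variation of the product of the law of $X_{\le a}$ and $\sigma^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=\mu^n(\cdot\mid A)$, and let $(X,Y)$ have law $P'=(\rho_0\otimes\rho_0)(\cdot\mid A)$. By (\ref{two}), $(\rho_0\otimes\rho_0)(A)\to1$, and $P'$ has bounded density with respect to both $\rho_0\otimes\rho_0$ and $\nu$. Its divergence from each is therefore bounded.

Let $\nu_{ij}$ be the conditional law under $\nu$ of one further coordinate given $(X_{<j},Y_{<i})$. As $\nu$ is exchangeable, it does not matter which coordinate. Fix $j$ and apply the chain rule to both divergences, restricted to $(X_{<j},Y)$. The triangle inequality, through the conditional law of $Y_i$ under $P'$, gives
\[
\sum_iE'\,d^2\{\rho_0(\cdot\mid Y_{<i}),\nu_{ij}\}\le C,
\]
where $\rho_0(\cdot\mid Y_{<i})$ is the law of the next coordinate. The same holds with the roles of $X$ and $Y$ exchanged. Hence
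\[
\frac1m\sum_{i,j}E'\,d^2\{\rho_0(\cdot\mid Y_{<i}),\rho_0(\cdot\mid X_{<j})\}\le C.
\]
Write $A_x=\{y:(x,y)\in A\}$. By Markov's inequality we can fix $x$ and $j$ such that $\rho_0(A_x)\to1$ and the sum over $i$ has bounded conditional mean given $X=x$. Put $H'=H\cap A_x$ and $\sigma_*=\rho_0(\cdot\mid x_{<j})$. The conditional law of $Y$ is $\rho$, and its divergence from $\rho_0$ tends to zero. One more use of the chain rule gives $\sum_iE\,d^2(\sigma_i,\sigma_*)\le C$. As $E\sigma_i=\sigma$, convexity gives $m\,d^2(\sigma,\sigma_*)\le C$, and (i) follows.

By exchangeability, $\sigma_i$ is a martingale, so $d_i^2=d^2(\sigma_i,\sigma)$ is a submartingale. Thus $E\,d_i^2\le C/m$ for $i\le0.9m$, and Doob's inequality gives (ii).

For (iii), take $\eta\in(0,1)$ and define an intermediate law. Draw the first $a$ coordinates as under $\rho$. Then draw coordinate $i$ from $\sigma$ as long as $\sum_{a<l\le i}d_l^2\le\eta$, and from $\sigma_i$ afterwards. (Put $\sigma_i=\sigma$ outside the support of $\rho$.) Along every path, the one-step Hellinger affinities with $\rho$ have product at least $1-\eta/2$. The two laws therefore have affinity at least $1-\eta/2$ and total variation distance at most $\sqrt\eta$. The intermediate law agrees with the product law on paths that never switch, and under $\rho$ a switch has probability at most $Cj/(m\eta)$. The distance in (iii) is thus at most $2\sqrt\eta+Cj/(m\eta)$. Take $\eta=(j/m)^{2/3}$.
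\end{proof}

Next we show that $\sigma$ is essentially a restriction of $\mu$.

\begin{lemma}[The bulk]\label{bulk}
There is a set $\Gamma$ with $\sigma(\Gamma^c)\le C/m$ such that $\sigma_\Gamma=\sigma(\cdot\mid\Gamma)$ and $\mu_\Gamma=\mu(\cdot\mid\Gamma)$ satisfy
\[
\sigma_\Gamma^j(\mathcal N)\le C\mu_\Gamma^j(\mathcal N)^{1/2}\qquad\text{for all $j\le m$ and }\mathcal N\subseteq\Gamma^j.
\]
\end{lemma}

\begin{proof}
Let $X,Y$ be independent with law $\rho$. Swap $X_i$ and $Y_i$ for $i$ in a uniformly random subset $J$ of $\{1,\ldots,m\}$, and call the result $(X^J,Y^J)$. Averaging over these swaps is an orthogonal projection $\mathsf S$ in $L^2(\mu^n)$ that fixes $1_A$. With $g=1_{H'\times H'}$ and $\theta'=\mu^m(H')$,
\begin{equation}\label{swap}
P(X^J\in H',\,Y^J\in H')=\frac{\|\mathsf Sg\|^2}{\theta'^2}\ge\frac{\langle g,1_A\rangle^2}{\mu^n(A)\theta'^2}=\beta+o(1).
\end{equation}

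Put $w_i(X)=\log\{\sigma_i(X_i)/\mu(X_i)\}$, so that $\sum_iw_i(X)=\log(1/\theta')$, and let $\Delta_i=w_i(Y)-w_i(X)$. Fix $J$ and multiply the joint law of $(X,Y)$ by
\[
\exp\Big\{-\sum_{i\notin J}w_i(X)-\sum_{i\in J}w_i(Y)\Big\}=\theta'\exp\Big(-\sum_{i\in J}\Delta_i\Big).
\]
This replaces the predictive distribution by $\mu$ at each coordinate used in $X^J$. The result is dominated by a probability law under which $X^J$ has law $\mu^m$. Hence $E\{1_{H'}(X^J)\exp(-\sum_J\Delta_i)\}\le1$, and likewise $E\{1_{H'}(Y^J)\exp(\sum_J\Delta_i)\}\le1$. With (\ref{swap}), we get
\[
P\Big(\Big|\sum_{i\in J}\Delta_i\Big|\le M\Big)\ge\beta-2e^{-M}+o(1).
\]
Take $M$ large and apply the Kolmogorov--Rogozin inequality given $(X,Y)$. It shows that $\sum_i\min(1,\Delta_i^2)\le C$ with probability at least $c$.

Let $f=\log(\sigma/\mu)$ on the support of $\sigma$. Since $\min(1,\log^2t)\le C(1-\sqrt t)^2$, Lemma~\ref{pred}(i) bounds the mean of $\sum_i\min[1,\{w_i(X)-f(X_i)\}^2]$. Therefore, with probability at least $c$,
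\[
\sum_i\min[1,\{f(X_i)-f(Y_i)\}^2]\le C.
\]
Keep only the first $\lfloor\delta m\rfloor$ terms, where $\delta>0$ is a small constant. By Lemma~\ref{pred}(iii), the bound also holds with probability bounded away from zero when all $X_i,Y_i$ are i.i.d.\ from $\sigma$. The terms are then independent and lie in $[0,1]$, so their sum has bounded mean by Chebyshev's inequality. Hence some number $f_0$ satisfies $\int\min\{1,(f-f_0)^2\}\,d\sigma\le C/m$.

Take $\Gamma=\{|f-f_0|\le1\}$. Then $\sigma(\Gamma^c)\le C/m$. The density $\sigma_\Gamma/\mu_\Gamma$ is proportional to $e^{f-f_0}$, lies in $[e^{-2},e^2]$, and has variance at most $C/m$ under $\mu_\Gamma$. Its $j$-fold product has bounded second moment, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Call observations outside $\Gamma$ \emph{exceptional}, and let $T(X)$ be the list of those in $X$. For a list $T$ of $t$ exceptional observations, put
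\[
H_T=\{B\in\Gamma^{m-t}:(T,B)\in H\},\qquad\theta_T=\mu_\Gamma^{m-t}(H_T).
\]

\begin{lemma}[Exceptional observations]\label{except}
Along a subsequence there are a fixed $k\ge0$ and $c>0$ such that $\rho\{|T(X)|=k,\ \theta_{T(X)}\ge c\}\ge c$.
\end{lemma}

\begin{proof}
Since $E|T(X)|=m\sigma(\Gamma^c)\le C$, it is enough to refute that $\theta_{T(X)}\to0$ in probability.

\emph{Step 1: regular blocks.} Cut $\{1,\ldots,m\}$ into an even number $K$ of consecutive blocks whose sizes differ by at most one. Let $\tilde\sigma_i$ be the conditional law of $X_i$ given the earlier coordinates of its own block. Call a block \emph{regular} if, for all $i$ in it,
\begin{equation}\label{reg}
d^2(\tilde\sigma_i,\sigma)\le R'/m\qquad\text{and}\qquad\tilde\sigma_i(X_i)\le M\sigma(X_i).
\end{equation}
We claim that constants $K$, $R'\ge1$ and $M\ge4R'$ can be chosen so that all blocks are regular with probability at least $1/2$.

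By Lemma~\ref{pred}(ii) and exchangeability, the first condition fails somewhere with probability at most $CK/R'$. Let $G_i=\{z:\tilde\sigma_i(z)>M\sigma(z)\}$ if the first condition holds at $i$, and $G_i=\emptyset$ otherwise. Then $\sigma(G_i)\le4R'/(Mm)\le1/m$. Let $\iota$ be the first index $i$ in the first $K/2$ blocks with $X_i\in G_i$, and $\iota=\infty$ if there is none. Put $a=\lfloor m/4\rfloor$, and let $N_i$ count the members of $X_i,\ldots,X_{i+a-1}$ that lie in $G_i$.

Take $R\ge1$. Whenever $d^2(\sigma_l,\sigma)\le R/m$, we have $\sigma_l(G_i)\le2\sigma(G_i)+2R/m\le4R/m$. Lemma~\ref{pred}(ii) and Markov's inequality after the stopping time $\iota$ thus give
\[
P(\iota<\infty,\ N_\iota>R^2+1)\le C/R.
\]
For fixed $i$, exchangeability given $X_{<i}$ yields
\[
P(X_i\in G_i,\ N_i\le R^2+1)\le\frac{R^2+1}{a}P(N_i\ge1).
\]
The set $G_i$ depends on at most $m/K$ coordinates, none of them counted in $N_i$. Lemma~\ref{pred}(iii) and exchangeability give $P(N_i\ge1)\le CK^{-1/3}+R'/M$. Summing over $i$,
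\[
P(\iota<\infty)\le C/R+CR^2(K^{-1/3}+R'/M).
\]
By exchangeability the same bound applies to the other $K/2$ blocks. Choosing $R$, $K$, $R'$ and $M$ large, in this order, proves the claim.

For $t\ge0$ we have $t^21_{\{t\le M\}}\le2t-1+(\sqrt M+1)^2(\sqrt t-1)^2$. Apply this successively to the ratios $\tilde\sigma_i/\sigma$ within a block of size $j$. By (\ref{reg}), the density of the block with respect to $\sigma^j$, restricted to regular blocks, has bounded second moment. So for every set $\mathcal N$,
\begin{equation}\label{contig}
P(\text{the block is regular and lies in }\mathcal N)\le C\sigma^j(\mathcal N)^{1/2}.
\end{equation}

\emph{Step 2: a block that cannot be redrawn.} Let $\lambda_l(X)$ be the probability that $X$ stays in $H$ when the non-exceptional observations $D_l$ of block $l$ are redrawn from $\mu_\Gamma$. Work under $\rho_0$, and condition on the positions and values of the exceptional observations. Then $(D_1,\ldots,D_K)$ is an i.i.d.\ $\mu_\Gamma$-sample conditioned on $H_{T(X)}$. Let $r_l$ be the conditional density of $D_l$ given $D_{<l}$, with respect to the i.i.d.\ law. Then $\prod_lr_l=1/\theta_{T(X)}$. The density of $D_l$ given all other blocks is $1_H/\lambda_l$, so $E(\lambda_lr_l)\le1$. Hence $\prod_l\lambda_l/\theta_{T(X)}$ is bounded in probability, under $\rho_0$ and so under $\rho$.

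Now suppose that $\theta_{T(X)}\to0$ in probability. Then $\min_l\lambda_l\to0$ in probability. Along a subsequence we can fix $l$ and $s$, and find $\eta\to0$, such that the following event has $\rho$-probability at least $c$: block $l$ is regular, it has exactly $s$ exceptional observations, and $\lambda_l\le\eta$.

Draw $X$ and $Y$ independently from $\rho$ conditioned on this event. Exchange the non-exceptional observations of their $l$th blocks, in order, to obtain $X',Y'$. Given $X$, the replacements that make $X'\in H$ have measure at most $\eta$ under the i.i.d.\ $\mu_\Gamma$ law. By (\ref{contig}) and Lemma~\ref{bulk}, $P(X'\in H)\le C\eta^{1/4}$. The same holds for $Y'$. The exchange is an involution, so this contradicts (\ref{ex}).
\end{proof}

\subsection{Removing the effect of the bulk}

The next lemma concerns an arbitrary sequence of laws $\mu$ and symmetric sets $H$ of $m$-tuples, with $m\to\infty$. It will be applied to $\mu_\Gamma$ and a set $H_T$. For $j$-tuples $D,D'$, define
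\begin{equation}\label{u}
u(D,D')=\mu^{m-j}\{F:(F,D)\in H,\ (F,D')\notin H\}.
\end{equation}
In expectations, $D$ and $D'$ are independent with law $\mu^j$. The \emph{standard sizes} are the countably many sequences $j=a\lfloor m/K\rfloor$, for fixed integers $1\le a\le K$. They include $j=m$.

\begin{lemma}[Almost unanimous samples]\label{unan}
Suppose that $\liminf\mu^m(H)>0$ and that $E\{u(D,D')u(D',D)\}\to0$ for every standard size. Then the kernel $h=1_H$ satisfies $\limsup P(\hPi\ge1-\eta)>0$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Suppose this fails for some $\eta$. Consider all sequences for which the condition on $u$ holds, $P(\hPi\ge1-\eta)\to0$, and $\theta=\mu^m(H)$ converges. By a diagonal argument, one of them has the largest possible limit $\theta_*$. We work with that sequence. We have $\theta_*>0$, and $\theta_*\le1-\eta$ because $\theta=E\hPi$.

Let $h_1(z)=E(h\mid Z_1=z)-\theta$ and $\omega=m\int h_1^2\,d\mu\le1/4$. Replace $\mu$ by $(1+h_1/2)\mu$. The density of $2m$ observations has bounded second moment, so events of vanishing probability keep that property. Both conditions are preserved, since $E\{u(D,D')u(D',D)\}$ is the probability of an event involving $2m$ observations. The part of degree at least two in the density of $m$ observations has $L^2$ norm at most $\omega/4$. So the mean of $h$ grows by at least $\omega/2-\omega/8$. Maximality of $\theta_*$ forces $\omega\to0$.

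Fix $K$, put $\delta=1/K$, and let $D_1,\ldots,D_K$ be disjoint blocks of $\lfloor m/K\rfloor$ observations. For $a\le K$, expand over the blocks in Hoeffding's decomposition:
\[
M_a:=E(h\mid D_1,\ldots,D_a)-\theta=\sum_{i\le a}f(D_i)+\sum_{i<l\le a}g(D_i,D_l)+r_a .
\]
Conditioning on a fraction $x$ of the observations multiplies the squared norm of the degree-$k$ part of $h$ by at most $x^k$. As $\omega\to0$,
\[
\|f\|_2\le\delta+o(1),\qquad\|r_a\|_2\le(a\delta)^{3/2}.
\]
Let $D=(D_1,\ldots,D_a)$. Averaging $|h(F,D)-h(F,D')|$ over $F$ gives $u(D,D')+u(D',D)$, whereas $M_a(D)-M_a(D')=u(D,D')-u(D',D)$. The smaller of the two values of $u$ tends to zero in mean, so
\begin{equation}\label{chain}
E|h(F,D)-h(F,D')|\le2\|M_a\|_1+o(1).
\end{equation}

For $a=1$, this says that redrawing $D_1$ changes $h$ by at most $2\delta+o(1)$ in $L^1$. The same is then true of each $M_a$, and hence
\[
E\Big|\sum_{l=2}^a\{g(D_1,D_l)-g(D_1',D_l)\}\Big|\le4\delta+2(a\delta)^{3/2}+o(1).
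\]
Given $D_1$ and $D_1'$, the summands are centred and i.i.d. By the Marcinkiewicz--Zygmund and Jensen inequalities, the left side is at least $c\sqrt{a-1}\,\|g\|_1$. Since $a$ is arbitrary, $\limsup\|g\|_1=o(\delta)$ as $K\to\infty$.

As $h$ is an indicator, the left side of (\ref{chain}) equals $2[\operatorname{var}h-\operatorname{var}E(h\mid F)]$. This is at least $2a\delta\,\theta_*(1-\theta_*)+o(1)$. Therefore
\[
a\delta\,\theta_*(1-\theta_*)\le\sqrt a\,\delta+a^2\limsup\|g\|_1+(a\delta)^{3/2}.
\]
Divide by $a\delta$, and let $K\to\infty$ and then $a\to\infty$. We get $\theta_*(1-\theta_*)=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b)}

We return to the sequence of Lemmas~\ref{exch}--\ref{except}.

\emph{Step 1: weights on exceptional lists.} For a list $T$ of exceptional observations, of fixed length $t$, put
\[
L(T)=\prod_{z\in T}\frac{m\mu(z)}{\mu(\Gamma)},\qquad\vartheta=\frac{\theta}{\mu(\Gamma)^m},\qquad\gamma(T)=\frac{\theta_TL(T)}{\vartheta}.
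\]
Then $\rho_0\{T(X)=T\}=\binom mt m^{-t}\gamma(T)$, and so
\begin{equation}\label{mass}
\sum_{|T|=t}\gamma(T)\le C_t.
\end{equation}
Let $\err(T)$ be the mean of $\min(Q,|Q-\beta|)$ over samples $(T,B)$, where $B$ has law $\mu_\Gamma^{n-t}$. The full sample has exceptional list $T$ with probability $\binom ntm^{-t}\theta^2L(T)/\vartheta^2$. So (\ref{two}) gives
\begin{equation}\label{err}
\sum_{|T|=t}\frac{L(T)}{\vartheta^2}\,\err(T)\to0.
\end{equation}

Define $u_T$ by (\ref{u}) from $\mu_\Gamma$ and $H_T$, for a standard size $j$ relative to $m-t$. Put $\bar u=\sum_{|T|=t}\gamma(T)u_T$. Apply (\ref{ex}) to pairs of half-samples with $t$ exceptional observations each, exchanging their last $j$ non-exceptional observations. As $\gamma\le L/\vartheta$, we obtain $E\{\bar u(D,D')\bar u(D',D)\}\to0$. Let
\[
e_j(T)=E\big[u_T(D,D')\,1\{\bar u(D,D')\le\bar u(D',D)\}\big].
\]
For any two lists $T,T'$ of length $t$ we then have
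\begin{equation}\label{e}
\sum_{|T|=t}\gamma(T)e_j(T)\to0,\qquad E\{u_T(D,D')u_{T'}(D',D)\}\le e_j(T)+e_j(T').
\end{equation}
The first claim holds because the smaller of two non-negative numbers is at most their geometric mean. The second holds because the indicator equals one for at least one order of each pair.

\emph{Step 2: clusters.} Take $k$ from Lemma~\ref{except}. Let $r$ be the largest integer for which the following exist along some subsequence: lengths $s_1,\ldots,s_r\ge1$ with sum $k$, laws $\kappa_i$ on exceptional lists of length $s_i$, and $c>0$, such that $T=(W_1,\ldots,W_r)$ drawn from $\kappa=\kappa_1\otimes\cdots\otimes\kappa_r$ lies in
\[
\mathcal G=\{T:\theta_T\ge c,\ \gamma(T)\ge c\kappa(T)\}
\]
with probability at least $c$. For $k\ge1$, Lemma~\ref{except} shows that $r=1$ is possible, with $\kappa$ proportional to $\gamma$ on $\{\theta_T\ge c\}$. For $k=0$ we take $r=0$, and all lists below are empty. We call $W_i$ a \emph{cluster} of type $i$.

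Clusters cannot be divided, in the following sense. Split the positions of $W_i$ into two non-empty groups, giving $W_i'$ and $W_i''$. Using the same letter for marginal laws, let
\[
\chi=\frac{\kappa_i(W_i)}{\kappa_i(W_i')\kappa_i(W_i'')}.
\]
Then $P(T\in\mathcal G,\ \chi\le M)\to0$ for every $M$. Otherwise, since $E(1/\chi)\le1$, the event $\{T\in\mathcal G,\ 1/M\le\chi\le M\}$ would have probability bounded away from zero along a subsequence, for some $M$. Making $W_i'$ and $W_i''$ independent changes $\kappa$ on this event by a factor of at most $M$. So $r+1$ would be possible.

\emph{Step 3: an array of clusters.} Let $N$ be given by the product Ramsey theorem with $s=2r$. Draw $N$ clusters of each type, all independently. By repeated use of Jensen's inequality, as in \citet{erdos}, there is probability at least $c^{N^r}$ that every choice of one cluster per type lies in $\mathcal G$.

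Each subset of the $Nk$ positions of the array gives a random list $T$. Let $\kappa(T)$ be the probability of its observed value, and put
\[
\tau(T)=\frac{\gamma(T)}{\kappa(T)},\qquad\zeta(T)=\frac{L(T)}{\vartheta^2\kappa(T)}.
\]
By (\ref{mass})--(\ref{e}), $\tau(T)$ has bounded mean, while $\zeta(T)\err(T)$ and $\tau(T)e_j(T)$ have means tending to zero. There are finitely many subsets of positions and countably many standard sizes. We can therefore fix one realisation of the array for each term of the sequence so that:
\begin{enumerate}
\item[(A)] every choice of one cluster per type lies in $\mathcal G$;
\item[(B)] $\chi\to\infty$ for every division of every cluster;
\item[(C)] for every sublist $T$, $\tau(T)$ is bounded, $\zeta(T)\err(T)\to0$, and $\tau(T)e_j(T)\to0$ for every standard size $j$.
\end{enumerate}
Pass to a subsequence along which all $\theta_T$ and $\tau(T)$ converge. Call $T$ \emph{viable} if both limits are positive.

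By the Ramsey theorem, we can keep $2r$ clusters of each type so that viability of a union of kept clusters depends only on its vector of counts by type. By (A), $(1,\ldots,1)$ is viable. Order count vectors by their sum, and break ties lexicographically. Let $a=(a_1,\ldots,a_r)$ be the least viable vector, so that $a_i\le r$. From now on, $T$ is a fixed union of $2a_i$ kept clusters of each type $i$. Its length is $2t$, where $t=\sum a_is_i$.

\emph{Step 4: the divisions of $T$.} Every division of $T$ into $T'$ and $T''$ satisfies
\begin{equation}\label{id}
\tau(T')\tau(T'')=\theta_{T'}\theta_{T''}\,\zeta(T)\,\frac{\kappa(T)}{\kappa(T')\kappa(T'')}.
\end{equation}
The last factor is the product of the ratios $\chi$ over the clusters that are cut. Call the division \emph{balanced} if it cuts no cluster and both parts have count vector $a$. Both parts are then viable. So (\ref{id}) shows that $\zeta(T)$ is bounded away from zero, and (C) gives
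\begin{equation}\label{errT}
\err(T)\to0.
\end{equation}

Every other division has $\theta_{T'}\theta_{T''}\to0$. If it cuts a cluster, this follows from (B), since the left side of (\ref{id}) is bounded. If it cuts none, the two count vectors are different and add up to $2a$. One of them therefore precedes $a$ and is not viable. But a positive limit of $\theta_{T'}\theta_{T''}$ would make both parts viable, by (\ref{id}) and the boundedness of $\tau$.

\emph{Step 5: the value of $Q$.} Consider the sample $(T,B)$, where $B$ has law $\mu_\Gamma^{n-2t}$. A random split induces each ordered division of $T$ with probability $4^{-t}+o(1)$. Given the division, the fraction of splits with both halves in $H$ has mean $\theta_{T'}\theta_{T''}$ over $B$. So the contribution of unbalanced divisions to $Q$ tends to zero in probability. The total probability of the balanced divisions tends to
\[
v=4^{-t}\prod_i\binom{2a_i}{a_i}=b_1^{\,2(t-\sum a_i)}\prod_ib_{a_i}\in\B.
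\]

Every part $T'$ of a balanced division is viable, so $e_j(T')\to0$ for all standard sizes. Take $j=m-t$ in (\ref{e}). For any two such parts $T',T''$ it gives
\[
\mu_\Gamma^{m-t}(H_{T'}\setminus H_{T''})\;\mu_\Gamma^{m-t}(H_{T''}\setminus H_{T'})\to0.
\]
Let $T_0$ be a part for which $\lim\theta_{T_0}$ is smallest. Then $\mu_\Gamma^{m-t}(H_{T_0}\setminus H_{T'})\to0$ for all parts $T'$.

By (\ref{e}), Lemma~\ref{unan} applies to $H_{T_0}$. Fix $\eta\in(0,1/2)$. Along a subsequence, with probability bounded away from zero, at least a fraction $1-\eta$ of the halves of $B$ lie in $H_{T_0}$. On this event, up to terms tending to zero in probability,
\[
(1-2\eta)v\le Q\le v.
\]
By (\ref{errT}), $\min(Q,|Q-\beta|)\to0$ in probability. Hence $(1-2\eta)v\le\beta\le v$. Since $\eta$ is arbitrary, $\beta=v\in\B$. This contradicts the choice of $\beta$ and completes the proof. \hfill$\Box$

\end{document}
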